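\documentclass{article}

\usepackage{amsmath,amssymb}
\usepackage{amsthm}
\usepackage{microtype}

\newcommand{\Aeff}{A_{\mathrm{eff}}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Representing the effective conductance using neural networks: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The effective conductance of a medium discretized on $n^d$ grid points is a function of very many
variables. Nevertheless, a theorem of Khoo, Lu and Ying states that, for coefficients in
$[\lambda_0,\lambda_1]$, a neural network of width $O(n^d)$ and depth
$O((\lambda_1/\lambda_0+1)n^2/\epsilon)$ approximates it within $\epsilon\lambda_1$. We give a short
self-contained proof with an explicit ReLU network. The network runs the Eyre--Milton iteration,
with its only product replaced by the integral of a step function, and the error is controlled by
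one contraction inequality. The argument also removes the factor $n^2$ from the depth.
\end{abstract}

\section{Introduction}
When the coefficient field of a partial differential equation (PDE) is uncertain, a physical
quantity derived from the PDE has to be evaluated for many different fields. A neural network (NN)
can take over this task, provided that a network of moderate size is able to represent the
quantity. An early result of this kind is due to Khoo, Lu and Ying \cite[Theorem~1]{KLY}. It bounds
the width and depth of an NN that approximates the effective conductance of a periodic medium,
uniformly over the coefficients.

Their proof identifies the layers of the NN with steps of steepest descent, and analyzes these as a
noisy gradient method. It uses spectral bounds for the stiffness matrix, a descent lemma, strong
convexity and a telescoping estimate. It also takes as a hypothesis (Assumption~2 of their
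supplement) that the error of each layer has mean zero and is small relative to the current
gradient.

Many later constructions also unroll an iterative solver. Kutyniok, Petersen, Raslan and Schneider
\cite{KPRS} emulate a Neumann series, and \cite{KLM,MS} emulate preconditioned Richardson
iterations. D\"orich, Maier and Ullmer \cite{DMU} treat sparse positive definite systems by
Richardson and Chebyshev methods, with explicit dependence on the condition number. Closest to this
note is the work of Nguyen and Schneider \cite{NS}, who turn the Moulinec--Suquet scheme
\cite{MoSu} for the cell problem into a Fourier neural operator. They observe that polarization
schemes, such as the one used below, could be recast in the same way. The ReLU constructions in this
line of work obtain products from the sawtooth network of Yarotsky \cite{Yar}, and then have to
control the size of the iterates or the effect of truncating them.

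Our proof has three steps:
\begin{itemize}
\item Write the effective conductance as an affine function of the fixed point of a contraction.
The coefficient enters only through one entrywise product.
\item Replace this product by the integral of a step function. The integral is a sum of ReLUs, and
it obeys the same Lipschitz bound as the product.
\item Iterate with geometrically decreasing tolerances, evaluating one term of the sum in each
layer.
\end{itemize}
The contraction is that of Eyre and Milton \cite{EM}. The idea of asking an approximate product for
a relative error bound and a Lipschitz bound, so that the iteration remains contractive, is in
\cite{NS}. Difference quotients of activation functions \cite{Pinkus}, geometric tolerances in
inexact iterations \cite{FS} and the conversion of width into depth \cite{Hanin} are standard
devices. What this note contributes is the following.
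\begin{itemize}
\item We prove the theorem of \cite{KLY} for ReLU networks, with no hypothesis on the layers. The
proof needs no eigenvalue estimate, step size, sawtooth network, truncation of the iterates or
evaluation of the energy.
\item The same proof gives a depth that is independent of the mesh. A short addendum shows that the
depth stated in \cite{KLY} is attained even with local convolution kernels.
\end{itemize}
Our aim differs from that of \cite{KPRS,DMU}, where the depth is polylogarithmic in $1/\epsilon$. We
keep the factor $1/\epsilon$ of \cite{KLY} and use it to shorten the argument.

Section~\ref{sec:problem} recalls the discrete problem. Section~\ref{sec:theory} states the theorem
and explains the idea, Section~\ref{sec:arch} discusses the convolutional structure of the network,
and Section~\ref{sec:conclusion} concludes. Complete proofs are in the supplementary material.

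\section{The parametric elliptic problem}\label{sec:problem}
We use the discretization of \cite{KLY}. Let $h=1/n$, index the periodic grid by
$i\in\mathbb{Z}_n^d$, and let $e_1,\dots,e_d$ be the coordinate vectors. Fix a unit vector
$\xi\in\R^d$ and constants $0<\lambda_0\le\lambda_1$. For
$a\in\mathcal{A}=[\lambda_0,\lambda_1]^{n^d}$ put $a_{i\pm e_k/2}=(a_i+a_{i\pm e_k})/2$ and
\begin{align*}
(L_au)_i&=h^{-2}\sum_{k=1}^d\bigl[a_{i+e_k/2}(u_i-u_{i+e_k})+a_{i-e_k/2}(u_i-u_{i-e_k})\bigr],\\
(b_a)_i&=h^{-1}\sum_{k=1}^d\xi_k\,(a_{i+e_k/2}-a_{i-e_k/2}).
\end{align*}
The effective conductance in the direction $\xi$ is
\begin{equation}\label{eq:def}
\Aeff(a)=\min_{u\in\R^{n^d}}h^d\bigl(u^\top L_au-2u^\top b_a+a^\top\mathbf{1}\bigr).
\end{equation}

It is convenient to work with \emph{edge fields} $p=(p_{i,k})\in\R^{dn^d}$, with the inner product
$\langle p,q\rangle=h^d\sum_{i,k}p_{i,k}q_{i,k}$ and its norm $\|\cdot\|$. Products and scalar
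functions of edge fields are taken entry by entry. Define
\[
\bar a_{i,k}=a_{i+e_k/2}\in[\lambda_0,\lambda_1],\qquad
(Du)_{i,k}=\frac{u_{i+e_k}-u_i}{h},\qquad \xi_{i,k}=\xi_k .
\]
Then $\|\xi\|=1$, and by periodicity $\xi$ is orthogonal to the space $G=\operatorname{range}D$ of
gradients. After summation by parts, the three terms of \eqref{eq:def} are
$\langle Du,\bar aDu\rangle$, $2\langle Du,\bar a\xi\rangle$ and $\langle\xi,\bar a\xi\rangle$.
Hence
\begin{equation}\label{eq:var}
\Aeff(a)=\min_{p\in\xi+G}\langle p,\bar ap\rangle .
\end{equation}
We write $S$ for the reflection that equals $-I$ on $G$ and $I$ on $G^\perp$. It is a linear
isometry and does not depend on $a$.

\section{Representation by a deep neural network}\label{sec:theory}
A ReLU network is a composition of affine maps, with $\sigma(t)=\max(t,0)$ applied to every
coordinate between consecutive maps. Each application of $\sigma$ is a hidden layer, and its
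coordinates are the nodes.

\begin{theorem}\label{thm:main}
For every $\epsilon>0$ there is a ReLU network $h_\theta$, with at most $7dn^d$ nodes in each hidden
layer and at most $40(\frac{\lambda_1}{\lambda_0}+1)\frac1\epsilon$ hidden layers, such that
\begin{equation}\label{eq:goal}
|h_\theta(a)-\Aeff(a)|\le\epsilon\lambda_1\qquad\text{for all }a\in\mathcal{A}.
\end{equation}
\end{theorem}

This contains \cite[Theorem~1]{KLY}, which asserts \eqref{eq:goal} with $O(n^d)$ nodes per layer and
$O((\frac{\lambda_1}{\lambda_0}+1)\frac{n^2}{\epsilon})$ layers. As there, the relative error is at
most $\epsilon\lambda_1/\lambda_0$, because \eqref{eq:var} gives $\Aeff(a)\ge\lambda_0$.

Here is the idea. Let $p$ be the minimizer in \eqref{eq:var}. Up to a constant field, the reflection
$S$ exchanges $\bar ap-p$ and $\bar ap+p$. Therefore $w=\bar ap+p$ satisfies
\[
w=2\xi+S\bigl(z(\bar a)\,w\bigr),\qquad z(s)=\frac{s-1}{s+1}.
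\]
The right side is a contraction in $w$, since $|z|<1$, and $\Aeff(a)=\langle\xi,w\rangle-1$. So the
only operation that is not affine is $(s,y)\mapsto z(s)y$. We round $z$ to a step function
$\varphi$, take $\tau>0$ small, and use
\[
z(s)\,y\approx\int_0^y\varphi(s+\tau t)\,\mathrm{d}t .
\]
Each jump of $\varphi$ integrates to a difference of two ReLUs. The slope of the integral in $y$ is
a value of $\varphi$, so the modified map is a contraction on the whole space. Consequently its
accuracy has to be checked only at the exact fixed point.

\section{Convolutional architecture}\label{sec:arch}
The network of Theorem~\ref{thm:main} is convolutional, with $7d$ channels and periodic padding.
Indeed, it treats all edges alike, and $S$ commutes with translations. The kernel of $S$ extends over
the whole grid. The theorem of \cite{KLY} places no restriction on the connections between layers,
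but the network sketched there uses local kernels. We can have this feature too, at the cost of
restoring the factor $n^2$.

\begin{theorem}\label{thm:local}
The bound \eqref{eq:goal} is also attained by a periodic convolutional ReLU network with at most $7d$
channels, kernels supported in $\{-1,0,1\}^d$, and at most
$4(dn^2+21)(\frac{\lambda_1}{\lambda_0}+1)\frac1\epsilon$ hidden layers, followed by sum-pooling and
an affine map.
\end{theorem}

For this we approximate $S$ by time steps of a heat equation with constant coefficients.

\section{Conclusion}\label{sec:conclusion}
The representation theorem of \cite{KLY} follows from a reflection identity, the integral of a step
function and a geometric series. The resulting depth is linear in the contrast
$\lambda_1/\lambda_0$ and in $1/\epsilon$, with no logarithmic factors. We do not claim that it is
optimal, and the result concerns representation only, not training.

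\newpage
\appendix
\section*{Supplementary material: Proofs of the representation theorems}
Since $\Aeff(ta)=t\Aeff(a)$ for $t>0$, we may divide the input by $\sqrt{\lambda_0\lambda_1}$ and
multiply the output by the same number. So assume $[\lambda_0,\lambda_1]=[1/\lambda,\lambda]$, where
$\lambda^2=\lambda_1/\lambda_0$, and set
\[
\eta=\frac1{\lambda+1},\qquad \rho=\frac{\lambda-1}{\lambda+1}=1-2\eta .
\]
Let $z(s)=(s-1)/(s+1)$ on $[1/\lambda,\lambda]$, extended by $-\rho$ on the left and by $\rho$ on
the right. Then $z$ is nondecreasing and $2$-Lipschitz, and $|z|\le\rho<1$.

\begin{lemma}[Eyre--Milton identity]\label{lem:fixed}
For each $a\in\mathcal{A}$ there is an edge field $w$ with
\[
w=2\xi+S\bigl(z(\bar a)w\bigr),\qquad \Aeff(a)=\langle\xi,w\rangle-1,\qquad \|w\|\le\lambda+1 .
\]
\end{lemma}
\begin{proof}
Let $p$ be the minimizer in \eqref{eq:var}, so that $p-\xi\in G$ and $\bar ap\in G^\perp$. Since
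also $\xi\in G^\perp$, we have $S(\bar ap)=\bar ap$ and $Sp=2\xi-p$. For $w=\bar ap+p$ this gives
\[
S\bigl(z(\bar a)w\bigr)=S(\bar ap-p)=w-2\xi .
\]
Next,
$\langle\xi,w\rangle=\langle\xi,\bar ap\rangle+\langle\xi,p\rangle=\langle p,\bar ap\rangle+1$.
Finally, the first identity gives $\|w\|\le2+\rho\|w\|$, that is, $\|w\|\le\lambda+1$.
\end{proof}

\begin{lemma}\label{lem:product}
For $0<\delta\le1$ and $R>0$ there is a linear combination $F$ of at most $10/\delta$ functions
$\sigma(\ell(s,y))$, with each $\ell$ affine, such that
\[
|F(s,y')-z(s)y|\le\rho|y'-y|+\delta|y|\qquad\text{for all }s,y'\in\R\text{ and }|y|\le R .
\]
\end{lemma}
\begin{proof}
Let $\varphi(s)$ be $z(s)$ rounded toward zero to a multiple of $\delta/2$. Put $\tau=\delta/(4R)$
and
\[
F(s,y)=\int_0^y\varphi(s+\tau t)\,\mathrm{d}t .
\]
Since $|\varphi|\le\rho$, we have $|F(s,y')-F(s,y)|\le\rho|y'-y|$. For $|t|\le R$ the integrand is
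within $\delta/2+2\tau R=\delta$ of $z(s)$, so $|F(s,y)-z(s)y|\le\delta|y|$. Adding these two bounds
proves the inequality.

The step function $\varphi$ is nondecreasing and has $J\le4/\delta$ jumps. If it starts at the value
$\beta$ and jumps by $c_j$ at $s_j$, then
\[
F(s,y)=\beta\bigl[\sigma(y)-\sigma(-y)\bigr]
+\sum_{j=1}^J\frac{c_j}{\tau}\bigl[\sigma(s+\tau y-s_j)-\sigma(s-s_j)\bigr].
\]
This has $2J+2\le10/\delta$ terms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $r=1-\eta$, and let $M\ge0$ be the least integer with $r^M\le\epsilon/2$. Let $F_m$ be given by
Lemma~\ref{lem:product} with tolerance $\delta_m=\eta r^m$ and $R=(\lambda+1)n^{d/2}$. Define
\begin{equation}\label{eq:iter}
w^0=0,\qquad w^{m+1}=2\xi+SF_m(\bar a,w^m),\qquad h_\theta(a)=\langle\xi,w^M\rangle-1 .
\end{equation}

\emph{Error.} The entries of the field $w$ of Lemma~\ref{lem:fixed} are bounded by
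$n^{d/2}\|w\|\le R$. As $S$ is an isometry, Lemma~\ref{lem:product} gives
\begin{equation}\label{eq:contract}
\|w^{m+1}-w\|=\|F_m(\bar a,w^m)-z(\bar a)w\|\le\rho\|w^m-w\|+\delta_m\|w\| .
\end{equation}
Since $\rho+\eta=r$, induction yields $\|w^m-w\|\le r^m\|w\|$. Hence
\[
|h_\theta(a)-\Aeff(a)|=|\langle\xi,w^M-w\rangle|\le\frac\epsilon2(\lambda+1)\le\epsilon\lambda .
\]

\emph{Size.} A sum $\sum_{j=1}^K\gamma_j\sigma(\ell_j(s,y))$, with partial sums
$T_0=0,T_1,\dots,T_K$, is computed by $K$ layers of seven nodes. Layer $j$ holds
\[
\sigma(\pm s),\qquad\sigma(\pm y),\qquad\sigma(\pm T_{j-1}),\qquad\sigma(\ell_j(s,y)),
\]
and $s$, $y$ and $T_j$ are linear in these nodes because $t=\sigma(t)-\sigma(-t)$. We evaluate $F_m$
in this way on all $dn^d$ edges in parallel, which also carries $\bar a$ forward. The map
$a\mapsto\bar a$ and the other operations in \eqref{eq:iter} are fixed affine maps, so they need no
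hidden layer. The width is thus $7dn^d$, and the depth is at most $10\sum_{m<M}1/\delta_m$. The
terms of this sum grow with ratio $1/r$ and are less than $2/(\eta\epsilon)$ by the choice of $M$.
Therefore
\begin{equation}\label{eq:sum}
\sum_{m<M}\frac1{\delta_m}\le\frac{2}{\eta\epsilon}\cdot\frac1{1-r}
=\frac{2(\lambda+1)^2}{\epsilon}\le\frac{4(\lambda^2+1)}{\epsilon},
\end{equation}
which gives the stated depth.
\end{proof}

The theorem of \cite{KLY} is now proved. What follows is needed only for the version with local
kernels.

\begin{proof}[Proof of Theorem~\ref{thm:local}]
The operator $P=I-\frac{h^2}{4d}DD^\top$ is a convolution with kernel supported in $\{-1,0,1\}^d$.
It is symmetric and equals $I$ on $G^\perp$. The eigenvalues of $DD^\top$ on $G$ are the nonzero
eigenvalues of the periodic Laplacian $D^\top D$, namely $4n^2\sum_k\sin^2(\pi j_k/n)$ for
$0\ne j\in\mathbb{Z}_n^d$. They lie in $[16,4dn^2]$, so the eigenvalues of $P$ on $G$ lie in
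$[0,1-4/(dn^2)]$. With $N_m=\lceil dn^2/\delta_m\rceil$, the operator $S_m=2P^{N_m}-I$ therefore
satisfies
\[
\|S_m\|\le1,\qquad\|S_m-S\|\le2e^{-4/\delta_m}\le\delta_m/2 .
\]
In \eqref{eq:iter}, replace $S$ by $S_m$ and take $F_m$ with tolerance $\delta_m/2$. Then
\[
w^{m+1}-w=S_m\bigl(F_m(\bar a,w^m)-z(\bar a)w\bigr)+(S_m-S)\bigl(z(\bar a)w\bigr).
\]
The norm of this is again at most the right side of \eqref{eq:contract}, and \eqref{eq:goal} follows
as before.

Step $m$ uses at most $20/\delta_m$ entrywise layers to compute $q=F_m(\bar a,w^m)$. It then uses
$N_m$ local layers, the $j$th of which holds $\sigma(\pm\bar a)$, $\sigma(\pm q)$ and
$\sigma(\pm P^jq)$. The field $w^{m+1}=2\xi+2P^{N_m}q-q$ is an entrywise affine function of the last
of these. The step thus takes at most $(dn^2+21)/\delta_m$ layers, and \eqref{eq:sum} gives the
stated depth. Finally, $a\mapsto\bar a$ is a local convolution, and $\langle\xi,w^M\rangle-1$ is an
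affine function of the sums of the last layer's channels.
\end{proof}

\end{document}
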